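\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\abscb}{s_b}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\Lb}{\mathrm{L}_{\mathrm{b}}}
\newcommand{\Cc}{\mathrm{C}_{\mathrm{c}}^{\infty}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mm}{\mathrm{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\numberwithin{equation}{section}
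\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Duality for Evolutionary Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the duality theorem of Buchinger and Seifert for
autonomous evolutionary equations with a skew-selfadjoint spatial operator.
The theorem consists of a formula for the $\nu$-adjoint system and, under
Picard's positivity condition, of the well-posedness of that system. The
formula follows from a cut-off in frequency. Well-posedness follows because,
for every material law, time-reversal turns the $\nu$-adjoint system into an
ordinary evolutionary equation. Under the same positivity condition, we also
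recover their characterization of null-controllability in the $\Lt$-sense for
a bounded, time-independent control operator, and we show that this property
holds precisely when the control operator is onto.
\end{abstract}

\maketitle

\section{Introduction}

Picard observed in \cite{Picard2009} that many linear equations of
mathematical physics, among them the heat equation, the wave equation and
Maxwell's equations, share the form
\[
  (\partial_{t,\nu}M(\partial_{t,\nu})+A)u=f.
\]
Such an evolutionary equation is posed on the whole time axis, in the space
$\Lt_\nu(\R,\HH)$ of functions with values in a Hilbert space $\HH$ that are
square integrable against $\eu^{-2\nu t}\dd t$. The spatial operator $A$ is
skew-selfadjoint, and the material law $M$ is a bounded holomorphic
operator-valued function on a right half plane. By Picard's theorem, the
equation is well-posed and causal if the real part of $zM(z)$ is uniformly
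positive definite. The monograph \cite{STW22} contains a full account.

Buchinger and Seifert \cite{BS} developed a duality for these equations.
Taking up an idea from \cite{KPSTW14}, they pair $\Lt_\nu$ with $\Lt_{-\nu}$
through the unweighted integral and call the resulting adjoint the
$\nu$-adjoint. Their main result has two parts. The first computes the
$\nu$-adjoint of $\partial_{t,\nu}M(\partial_{t,\nu})+A$, with no positivity
assumption \cite[Theorem~3.17]{BS}. The second states that, under Picard's
condition, the $\nu$-adjoint system is well-posed and runs backwards in time
\cite[Theorem~3.28]{BS}. Their proof sets up rules for $\nu$-adjoints of sums
and products of relations. It then uses two Yosida approximations, together
with commutation relations and a core argument. Finally, causality,
independence of the weight and regularity are taken from Picard's theorem and
dualized in three separate arguments.

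Our first aim is to prove both parts in two brief steps. The first step is a
cut-off in frequency. On a bounded frequency interval,
$\partial_{t,\nu}M(\partial_{t,\nu})$ is a bounded perturbation of $A$, so the
adjoint can be read off from its definition. The second step is the
observation that the substitution $t\mapsto-t$ turns the $\nu$-adjoint system
into the evolutionary equation with spatial operator $-A$ and material law
\[
  M^\sharp(z)\coloneqq M(\overline z)^*.
\]
Since $M^\sharp$ inherits Picard's condition from $M$, the $\nu$-adjoint
system needs no solution theory of its own. In \cite[Section~3.5]{BS}, such a
time-reversal is obtained for polynomials in $z^{-1}$, and the authors state
that they do not expect it for general material laws. We use no result of
\cite{BS}. Picard's theorem enters here just as it does there, and we include
its proof so that the whole argument can be checked in one place.

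The tools have precedents. The function $M(\overline z)^*$ is modeled on the
transfer function of the dual system in linear systems theory; see
\cite[Chapter~6]{Staffans2005}. Treating an evolutionary equation as a
multiplication operator in frequency is standard; see \cite[Chapter~6]{STW22}
and \cite{Trostorff2019}. Cut-offs are a familiar device for such operators.
The closest result to our first step is the criterion of Picard, Trostorff and
Waurick for the adjoint of an operator sum
\cite[Theorem~3.1 and Remark~3.2]{PTW23}, which they apply with resolvents as
regularizers. Lemma~\ref{lem:cutoff} could be deduced from it, but we verify
it directly.

Our second aim concerns the application to control theory. Under Picard's
condition and for a bounded, time-independent control operator,
\cite[Theorem~4.5]{BS} characterizes null-controllability in the $\Lt$-sense
by an observability estimate. We prove this by one cycle of implications,
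which passes through a further equivalent condition: the control operator is
onto. The pointwise notion of null-controllability from
\cite[Section~4.3]{BS} is not considered here.

Section~\ref{sec:prelim} fixes the notation and recalls Picard's theorem.
Section~\ref{sec:dual} contains the proof of the duality theorem, whose two
parts are Theorems~\ref{thm:adjoint} and~\ref{thm:wellposed}.
Null-controllability is the subject of Section~\ref{sec:control}.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are complex, and inner products are linear in the second
argument. We write $\Lb$ for spaces of bounded linear operators. Sums and
products of unbounded operators have their natural domains, and operators are
identified with their graphs.

\subsection{Evolutionary Equations}

Let $\HH$ be a Hilbert space and $\nu\in\R$. The norm of $\Lt_\nu(\R,\HH)$ is
given by $\norm{f}_\nu^2=\int_\R\norm{f(t)}^2\eu^{-2\nu t}\dd t$. With the
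unitary Fourier transformation $\mathcal F$, the \emph{Fourier--Laplace
transformation}
\[
  \LL_\nu\colon\Lt_\nu(\R,\HH)\to\Lt(\R,\HH),\qquad
  \LL_\nu f\coloneqq\mathcal F(\eu^{-\nu\cdot}f),
\]
is unitary. The weak time derivative in $\Lt_\nu(\R,\HH)$ is
$\partial_{t,\nu}=\LL_\nu^*(\iu\mm+\nu)\LL_\nu$, where $\mm$ is multiplication
by the argument. For a norm continuous $K\colon\R\to\Lb(\HH)$, let $K(\mm)$
and $K^*(\mm)$ be the operators of multiplication by $K(\xi)$ and $K(\xi)^*$
in $\Lt(\R,\HH)$, each on its maximal domain.

A densely defined closed operator $A$ in $\HH$ acts pointwise in
$\Lt_\nu(\R,\HH)$ on the dense domain $\Lt_\nu(\R,\dom(A))$, where $\dom(A)$
carries the graph norm. We denote this lift by $A$ as well. If
$\Gamma\subseteq\HH\times\HH$ is the graph of $A$, then the graph of the lift
is $\Lt_\nu(\R,\Gamma)$. This has two consequences. Since $\LL_\nu$ maps
$\Lt_\nu(\R,\Gamma)$ onto $\Lt(\R,\Gamma)$, we have $\LL_\nu A\LL_\nu^*=A$.
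Since $\Lt(\R,\Gamma)^\perp=\Lt(\R,\Gamma^\perp)$, the adjoint of the lift to
$\Lt(\R,\HH)$ is the lift of $A^*$.

A \emph{material law} is a holomorphic function $M$ from an open subset of
$\C$ to $\Lb(\HH)$ that is defined and bounded on some half plane
$\{\Real z\geq\nu\}$. The infimum of these $\nu$ is denoted by $\abscb(M)$.
For $\nu>\abscb(M)$, put
\[
  M(\partial_{t,\nu})\coloneqq\LL_\nu^*M(\iu\mm+\nu)\LL_\nu
  \qquad\text{and}\qquad
  K_\nu(\xi)\coloneqq(\iu\xi+\nu)M(\iu\xi+\nu).
\]
The operator of the evolutionary equation then satisfies, with equality of
domains,
\begin{equation}\label{eq:E}
  E_\nu\coloneqq\partial_{t,\nu}M(\partial_{t,\nu})+A
  =\LL_\nu^*\bigl(K_\nu(\mm)+A\bigr)\LL_\nu.
\end{equation}

\subsection{Picard's Theorem}

We say that $M$ satisfies \emph{Picard's condition} with constants $c>0$ and
$\nu_0>\abscb(M)$ if
\begin{equation}\label{eq:pos}
  \Real\ip{h}{zM(z)h}\geq c\norm{h}^2
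  \qquad(h\in\HH,\ \Real z\geq\nu_0).
\end{equation}
The next theorem is \cite[Theorem~6.2.1]{STW22}. The proof is assembled from
known arguments (cf.\ \cite[Chapters~4--6]{STW22}). A reader who takes the
theorem for granted, as is done in \cite{BS}, may skip it.

\begin{theorem}[Picard]\label{thm:Picard}
Let $A$ be skew-selfadjoint in $\HH$, and let $M$ be a material law satisfying
\eqref{eq:pos}. Then the following hold for all $\nu,\eta\geq\nu_0$,
$f\in\Lt_\nu(\R,\HH)$ and $a\in\R$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item $E_\nu$ is closable, and
  $S_\nu\coloneqq(\overline{E_\nu})^{-1}\in\Lb(\Lt_\nu(\R,\HH))$ with
  $\norm{S_\nu}\leq1/c$.
\item If $f\in\dom(\partial_{t,\nu})$, then
  $S_\nu f\in\dom(\partial_{t,\nu})\cap\dom(A)\subseteq\dom(E_\nu)$.
\item If also $f\in\Lt_\eta(\R,\HH)$, then $S_\nu f=S_\eta f$.
\item If $\spt f\subseteq[a,\infty)$, then $\spt S_\nu f\subseteq[a,\infty)$.
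\end{enumerate}
\end{theorem}

\begin{proof}
For $\Real z\geq\nu_0$, the closed operator $zM(z)+A$ and its adjoint
$\overline zM(z)^*-A$ are bounded below by $c$, due to \eqref{eq:pos} and
$\Real\ip{h}{Ah}=0$. Hence $Q(z)\coloneqq(zM(z)+A)^{-1}\in\Lb(\HH)$ with
$\norm{Q(z)}\leq1/c$. The identity $Q(z)-Q(w)=Q(z)(wM(w)-zM(z))Q(w)$ shows
that $Q$ is continuous on this half plane and holomorphic in its interior.

(a), (b): The multiplication operator $q\coloneqq Q(\iu\mm+\nu)$ is
one-to-one, has norm at most $1/c$, and is a left inverse of $K_\nu(\mm)+A$.
As $M$ is bounded on the line $\Real z=\nu$, we have
$\dom(\mm)\subseteq\dom(K_\nu(\mm))$. If $w\in\dom(\mm)$, then
$v\coloneqq qw\in\dom(\mm)$, and the pointwise identity $Av=w-K_\nu(\mm)v$
gives $v\in\Lt(\R,\dom(A))$. Thus
\[
  q|_{\dom(\mm)}\subseteq(K_\nu(\mm)+A)^{-1}\subseteq q.
\]
Taking closures yields $\overline{K_\nu(\mm)+A}=q^{-1}$. This proves (a) and
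(b), with
\begin{equation}\label{eq:S}
  S_\nu=\LL_\nu^*Q(\iu\mm+\nu)\LL_\nu.
\end{equation}

(c): For $f\in\Cc(\R,\HH)$, the entire function
$\widehat f(z)\coloneqq\int_\R\eu^{-zt}f(t)\dd t$ is $O(|z|^{-2})$ on vertical
strips. By \eqref{eq:S} and Fourier inversion,
\[
  (S_\nu f)(t)=\frac1{2\pi\iu}\int_{\Real z=\nu}\eu^{zt}Q(z)\widehat f(z)\dd z,
\]
which is independent of $\nu\geq\nu_0$ by Cauchy's theorem. A general $f$ is
approximated by such functions in $\Lt_\nu$ and $\Lt_\eta$ simultaneously, by
truncating and mollifying.

(d): Such an $f$ lies in $\Lt_\eta(\R,\HH)$ for every $\eta\geq\nu$. By (c),
(a) and dominated convergence,
\[
  \int_{-\infty}^a\norm{(S_\nu f)(t)}^2\dd t
  \leq\eu^{2\eta a}\norm{S_\eta f}_\eta^2
  \leq\frac1{c^2}\int_a^\infty\norm{f(t)}^2\eu^{-2\eta(t-a)}\dd t
  \xrightarrow{\eta\to\infty}0.\qedhere
\]
\end{proof}

\section{Duality and Time-Reversal for Evolutionary Equations}\label{sec:dual}

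In this section, $A$ is skew-selfadjoint in $\HH$, $M$ is a material law and
$\nu>\abscb(M)$. Condition \eqref{eq:pos} is assumed only where we say so. The
additional assumption $\nu>0$ of \cite{BS} will not be needed.

\subsection{The \texorpdfstring{$\nu$}{nu}-Product and the
\texorpdfstring{$\nu$}{nu}-Adjoint}

We first recall the notions introduced in \cite[Sections~3.1 and~3.2]{BS}.

\begin{definition}
The \emph{$\nu$-product} of $f\in\Lt_\nu(\R,\HH)$ and $g\in\Lt_{-\nu}(\R,\HH)$
is $[f,g]_\nu\coloneqq\int_\R\ip{f(t)}{g(t)}\dd t$. For Hilbert spaces
$\HH_0,\HH_1$ and an operator $R$ from $\Lt_\nu(\R,\HH_0)$ to
$\Lt_\nu(\R,\HH_1)$, the \emph{$\nu$-adjoint} of $R$ is
\[
  R^{*_\nu}\coloneqq
  \bigl\{(g,h)\in\Lt_{-\nu}(\R,\HH_1)\times\Lt_{-\nu}(\R,\HH_0)\bigm|
  [Rf,g]_\nu=[f,h]_\nu\text{ for all }f\in\dom(R)\bigr\}.
\]
\end{definition}

Plancherel's theorem, applied to $\eu^{-\nu\cdot}f$ and $\eu^{\nu\cdot}g$,
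gives $[f,g]_\nu=\ip{\LL_\nu f}{\LL_{-\nu}g}$. The definition therefore says
that
\begin{equation}\label{eq:nuadj}
  R^{*_\nu}=\LL_{-\nu}^*(\LL_\nu R\LL_\nu^*)^*\LL_{-\nu},
\end{equation}
as was also noted in \cite[Lemma~3.11]{BS}. In particular, the usual rules for
Hilbert space adjoints apply to $\nu$-adjoints.

\subsection{The \texorpdfstring{$\nu$}{nu}-Adjoint System}

Write $M^*(z)\coloneqq M(z)^*$. The \emph{$\nu$-adjoint system} is the
equation $D_\nu v=g$ in $\Lt_{-\nu}(\R,\HH)$, where
\begin{equation}\label{eq:D}
  D_\nu\coloneqq-\partial_{t,-\nu}\LL_{-\nu}^*M^*(\iu\mm+\nu)\LL_{-\nu}-A
  =\LL_{-\nu}^*\bigl(K_\nu^*(\mm)-A\bigr)\LL_{-\nu}.
\end{equation}
The second equality, domains included, holds because
$-(\iu\xi-\nu)=\overline{\iu\xi+\nu}$.

\begin{lemma}\label{lem:cutoff}
Let $K\colon\R\to\Lb(\HH)$ be norm continuous and $A$ skew-selfadjoint in
$\HH$. Then $K(\mm)+A$ is densely defined in $\Lt(\R,\HH)$, and
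$(K(\mm)+A)^*=\overline{K^*(\mm)-A}$.
\end{lemma}

\begin{proof}
Let $\chi_n\coloneqq\one_{[-n,n]}$. As $K$ is bounded on $[-n,n]$, we have
$\chi_nu\in\dom(K(\mm)+A)$ for every $u\in\Lt(\R,\dom(A))$. Hence $K(\mm)+A$
is densely defined. Its adjoint is closed, and it extends $K^*(\mm)-A$, as one
sees by taking adjoints under the integral.

Conversely, let $w=(K(\mm)+A)^*v$. Testing with $\chi_nu$ gives
\[
  \ip{Au}{\chi_nv}=\ip{u}{\chi_nw-K^*(\mm)\chi_nv}
  \qquad\bigl(u\in\Lt(\R,\dom(A))\bigr).
\]
Since $A^*=-A$, this says that $\chi_nv\in\dom(A)$ and
$(K^*(\mm)-A)\chi_nv=\chi_nw$. Now let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:adjoint}
Let $A$ be skew-selfadjoint in $\HH$, $M$ a material law and $\nu>\abscb(M)$.
Then
\[
  (\partial_{t,\nu}M(\partial_{t,\nu})+A)^{*_\nu}
  =\overline{-\partial_{t,-\nu}\LL_{-\nu}^*M^*(\iu\mm+\nu)\LL_{-\nu}-A},
\]
that is, $E_\nu^{*_\nu}=\overline{D_\nu}$, and this relation is a linear
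operator.
\end{theorem}

\begin{proof}
By \eqref{eq:E}, \eqref{eq:nuadj} and \eqref{eq:D}, this is
Lemma~\ref{lem:cutoff} for $K=K_\nu$.
\end{proof}

\subsection{Time-Reversal for Arbitrary Material Laws}

The function $M^*$ is antiholomorphic, so in general it is not a material law.
Reversing time also reverses the frequency. This replaces $z$ by $\overline z$
and restores holomorphy.

\begin{definition}
The \emph{dual material law} of $M$ is $M^\sharp(z)\coloneqq M(\overline z)^*$
for $\overline z\in\dom(M)$. For $\mu\in\R$, the \emph{time-reversal}
$\TT_\mu\colon\Lt_\mu(\R,\HH)\to\Lt_{-\mu}(\R,\HH)$ is the unitary operator
$f\mapsto f(-\cdot)$, whose inverse is $\TT_{-\mu}$.
\end{definition}

\begin{lemma}\label{lem:reversal}
For every material law $M$, the function $M^\sharp$ is a material law with
$\abscb(M^\sharp)=\abscb(M)$. For skew-selfadjoint $A$ and $\nu>\abscb(M)$, we
have, with equality of domains,
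\begin{equation}\label{eq:reversal}
  D_\nu=\TT_\nu\bigl(\partial_{t,\nu}M^\sharp(\partial_{t,\nu})-A\bigr)\TT_{-\nu}.
\end{equation}
If $M$ satisfies \eqref{eq:pos}, then so does $M^\sharp$, with the same
constants.
\end{lemma}

\begin{proof}
A local expansion $M(z)=\sum_k(z-z_0)^kM_k$ gives
$M^\sharp(z)=\sum_k(z-\overline{z_0})^kM_k^*$, so $M^\sharp$ is holomorphic.
Right half planes are invariant under conjugation, and we have
$\norm{M^\sharp(z)}=\norm{M(\overline z)}$ as well as
$zM^\sharp(z)=(\overline zM(\overline z))^*$. This proves the claims on
$\abscb(M^\sharp)$ and \eqref{eq:pos}. For $z=\iu\xi+\nu$, the last identity
reads $(\iu\xi+\nu)M^\sharp(\iu\xi+\nu)=K_\nu(-\xi)^*$.

The reflection $\TT_0$ commutes with $A$ and with $\mathcal F$. In particular,
$\LL_{-\nu}\TT_\nu=\TT_0\LL_\nu$. Hence \eqref{eq:D} gives
\begin{align*}
  \TT_{-\nu}D_\nu\TT_\nu
  &=\LL_\nu^*\TT_0\bigl(K_\nu^*(\mm)-A\bigr)\TT_0\LL_\nu\\
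  &=\LL_\nu^*\bigl(K_\nu^*(-\mm)-A\bigr)\LL_\nu
  =\partial_{t,\nu}M^\sharp(\partial_{t,\nu})-A.\qedhere
\end{align*}
\end{proof}

\begin{example}
Let $\nu>0$, and let all $M_k$ below belong to $\Lb(\HH)$.
\begin{itemize}
\item For $M(z)=\sum_{k=0}^nz^{-k}M_k$, we get
  $M^\sharp(z)=\sum_{k=0}^nz^{-k}M_k^*$. Theorem~\ref{thm:adjoint} and
  Lemma~\ref{lem:reversal} then give \cite[Theorem~3.26]{BS}. This case covers
  the heat equation, the wave equation and Maxwell's equations.
\item For $s>0$, the material law $M(z)=M_0+z^{-1}\eu^{-sz}M_1$ describes the
  delay equation $\partial_tM_0u+M_1u(\cdot-s)+Au=f$. Here
  $M^\sharp(z)=M_0^*+z^{-1}\eu^{-sz}M_1^*$. The $\nu$-adjoint system is
  $-\partial_tM_0^*v+M_1^*v(\cdot+s)-Av=g$, and its time-reversal is again a
  delay equation.
\end{itemize}
\end{example}

\subsection{Well-Posedness of \texorpdfstring{$\nu$}{nu}-Adjoint Systems}

All assertions of \cite[Theorem~3.28]{BS} now follow together.

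\begin{theorem}\label{thm:wellposed}
Let $A$ be skew-selfadjoint in $\HH$, and let $M$ be a material law satisfying
\eqref{eq:pos}. Then the following hold for all $\nu,\eta\geq\nu_0$,
$g\in\Lt_{-\nu}(\R,\HH)$ and $a\in\R$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item $D_\nu$ is closable, and
  $S_\nu^{*_\nu}=(\overline{D_\nu})^{-1}\in\Lb(\Lt_{-\nu}(\R,\HH))$ with
  $\norm{S_\nu^{*_\nu}}\leq1/c$.
\item If $g\in\dom(\partial_{t,-\nu})$, then
  $S_\nu^{*_\nu}g\in\dom(\partial_{t,-\nu})\cap\dom(A)\subseteq\dom(D_\nu)$,
  so that $D_\nu S_\nu^{*_\nu}g=g$.
\item If also $g\in\Lt_{-\eta}(\R,\HH)$, then
  $S_\nu^{*_\nu}g=S_\eta^{*_\eta}g$.
\item If $\spt g\subseteq(-\infty,a]$, then
  $\spt S_\nu^{*_\nu}g\subseteq(-\infty,a]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reversal}, Theorem~\ref{thm:Picard} applies to $M^\sharp$
and $-A$. Let $S_\nu^\sharp$ be the corresponding solution operator. Taking
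adjoints commutes with inversion and is unaffected by closure, so
Theorem~\ref{thm:adjoint} and \eqref{eq:reversal} yield
\[
  S_\nu^{*_\nu}=(E_\nu^{*_\nu})^{-1}=(\overline{D_\nu})^{-1}
  =\TT_\nu S_\nu^\sharp\TT_{-\nu}.
\]
The operator $\TT_\nu$ is unitary, maps $\dom(\partial_{t,\nu})$ onto
$\dom(\partial_{t,-\nu})$, and maps $\Lt_\nu(\R,\dom(A))$ onto
$\Lt_{-\nu}(\R,\dom(A))$. It is given by the same formula for every $\nu$, and
it reflects supports. Thus (a)--(d) are the statements (a)--(d) of
Theorem~\ref{thm:Picard} for $S_\nu^\sharp$.
\end{proof}

\section{Application to Control Theory}\label{sec:control}

Let $A$ be skew-selfadjoint in $\HH$, let $M$ be a material law satisfying
\eqref{eq:pos}, and fix $\nu\geq\nu_0$. Let $\HH_0$ be a Hilbert space, and
let $B\in\Lb(\HH_0,\HH)$ act pointwise in time. The controlled equation is
\begin{equation}\label{eq:control}
  (\partial_{t,\nu}M(\partial_{t,\nu})+A)U=F+BG.
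\end{equation}

\begin{definition}[{\cite[Definition~4.3]{BS}}]\label{def:null}
Equation \eqref{eq:control} is \emph{null-controllable} in time $T>0$ if every
$F\in\Lt_\nu(\R,\HH)$ admits a control $G\in\Lt_\nu(\R,\HH_0)$ with
$\spt S_\nu(F+BG)\subseteq(-\infty,T]$.
\end{definition}

Let $r_T$ denote multiplication by $\one_{[T,\infty)}$, for either sign of the
weight. The definition of the $\nu$-product shows that $r_T^{*_\nu}=r_T$ and
that $B^{*_\nu}$ is the pointwise action of $B^*$. The equivalence of
(i)--(iv) below is \cite[Theorem~4.5]{BS}.

\begin{theorem}\label{thm:control}
Under the assumptions of this section, the following are equivalent for each
$T>0$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item Equation \eqref{eq:control} is null-controllable in time $T$.
\item $\ran(r_TS_\nu)\subseteq\ran(r_TS_\nu B)$.
\item For some $C>0$, every $g\in\Lt_{-\nu}(\R,\HH)$ satisfies
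  $\norm{(r_TS_\nu)^{*_\nu}g}_{-\nu}\leq C\norm{(r_TS_\nu B)^{*_\nu}g}_{-\nu}$.
\item For some $C>0$, every $g\in\Lt_{-\nu}(\R,\HH)$ with
  $\spt g\subseteq[T,\infty)$ satisfies
  \begin{equation}\label{eq:obs}
    \norm{S_\nu^{*_\nu}g}_{-\nu}\leq C\norm{B^{*_\nu}S_\nu^{*_\nu}g}_{-\nu}.
  \end{equation}
\item $B\colon\HH_0\to\HH$ is onto.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $X\coloneqq r_TS_\nu$ and $Y\coloneqq r_TS_\nu B$.

(i)$\Rightarrow$(ii): If $G$ is a control for $F$, then $XF=Y(-G)$.

(ii)$\Rightarrow$(iii): We use Douglas' factorization argument
\cite{Douglas1966}. Let $ZF$ be the unique element of $(\ker Y)^\perp$ with
$YZF=XF$. The operator $Z$ is closed and everywhere defined, hence bounded.
Now (iii) follows from $X^{*_\nu}=Z^{*_\nu}Y^{*_\nu}$.

(iii)$\Rightarrow$(iv): We have $X^{*_\nu}=S_\nu^{*_\nu}r_T$ and
$Y^{*_\nu}=B^{*_\nu}S_\nu^{*_\nu}r_T$.

(iv)$\Rightarrow$(v): For $s\in\R$, the transformation $\LL_{-\nu}$ turns the
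translation $g\mapsto g(\cdot+s)$ into multiplication by the scalar function
$\eu^{(\iu\xi-\nu)s}$. So this translation multiplies all norms by
$\eu^{-\nu s}$ and, by \eqref{eq:S} and \eqref{eq:nuadj}, commutes with
$S_\nu^{*_\nu}$. It also commutes with $B^{*_\nu}$. Therefore \eqref{eq:obs}
holds, with the same $C$, whenever $\spt g$ is bounded below, and by density
for all $g$. As $S_\nu$ is one-to-one, $S_\nu^{*_\nu}$ has dense range. Thus
$\norm{v}_{-\nu}\leq C\norm{B^{*_\nu}v}_{-\nu}$ for all
$v\in\Lt_{-\nu}(\R,\HH)$. Choosing $v=\one_{[0,1]}h$ gives
$\norm{h}\leq C\norm{B^*h}$ for all $h\in\HH$. Hence $BB^*\geq C^{-2}$ is
invertible, and $B$ is onto.

(v)$\Rightarrow$(i): The restriction of $B$ to $(\ker B)^\perp$ has a bounded
inverse $B^+$ defined on $\HH$. The control $G\coloneqq-B^+F$ gives $F+BG=0$.
\end{proof}

\begin{remark}
Within the setting of this section, null-controllability in the sense of
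Definition~\ref{def:null} thus depends on $B$ alone. For instance, it fails
for the controlled heat and wave equations of \cite[Example~4.6]{BS}, where
the second component of $B$ is zero. There is no conflict with the classical
controllability results for these equations. Those steer an initial state to
zero, whereas Definition~\ref{def:null} asks the control to compensate an
arbitrary source $F\in\Lt_\nu(\R,\HH)$, which may go on acting after time $T$.
\end{remark}

\end{document}
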